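# A Large Deviation Theory for SGD on Manifolds of Minima: Exponential Selection Without Loss Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) is believed to prefer flat minima by an exponential factor, and the usual explanation is escape over a loss barrier. In overparameterized models, however, sharp and flat minima lie on a common manifold. No barrier separates them, and noise with covariance proportional to the Hessian has no component along the manifold. We determine escape times and the stationary distribution in this setting, to exact exponential order, for the discrete minibatch recursion with batch size $B$ and learning rate $\eta\to0$. The exponents equal $B/\eta$ times values of an explicit control problem. That problem contains a kind of escape path, absent from the Freidlin–Wentzell action, along which the loss stays minimal. Within the manifold, the stationary distribution concentrates exponentially on local minimizers of the Hessian trace. A model solved in closed form shows that the classical action gives the wrong exponent, and that the loss function alone does not determine which of these minimizers wins.

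## 1 Introduction

Flat minima have long been associated with good generalization (Hochreiter & Schmidhuber, 1997). Xie, Sato & Sugiyama (2021) asked how strongly SGD prefers them. Starting from the proportionality of the noise covariance and the Hessian, they derived formally an escape time that is exponential in $B\Delta L/\eta$ divided by a curvature, where $\Delta L$ is the loss barrier. They contrasted this with the polynomial preference of Langevin dynamics.

Barrier crossing has since been studied in depth. Ibayashi & Imaizumi (2021) and Mori et al. (2022) analyzed escape in diffusion models of SGD. Nectoux (2026) proved an Eyring–Kramers formula for non-Gibbsian diffusions in a double well. Azizian et al. (2024, 2025) obtained the exponents of the stationary distribution and of hitting times for discrete SGD. Their theory assumes a positive definite noise covariance and assigns one energy to each connected component of critical points.

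A second line of work concerns connected minima, which are typical of deep networks (Draxler et al., 2018). Blanc et al. (2020) and Damian et al. (2021) showed that label noise reduces the Hessian trace. Li, Wang & Arora (2022), building on Katzenberger (1991), proved that SGD follows the gradient flow of this trace along the manifold for $O(\eta^{-2})$ steps. Pashakhanloo & Koulakov (2023) computed a second-order diffusion along the manifold in a two-layer model. Di Carlo et al. (2025) observed that curvature rises along low-loss paths between minima, and argued that this confines SGD.

However, neither line says how long SGD stays at one minimum of a connected family, or which it selects in the end. The first does not distinguish points of the same component, and its noise assumption fails. The second ends when the limiting flow comes to rest. We answer both questions, with four contributions:

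- SGD does not increase the sharpness by a fixed amount for exponentially many steps (Theorem 3.1).
- We find the exact exponent of the escape time from a locally flattest minimum, with no ellipticity or controllability assumption (Theorem 3.2).
- We find the exponents of transition times and the full rate function of the stationary distribution, in landscapes with both manifolds of minima and loss barriers (Theorem 3.3).
- We solve a model in closed form. It shows that the new escape paths are necessary, and that two models with the same training loss can select opposite minima (Proposition 1).

Several tools are borrowed. The slow coordinate $\Phi$ is from Katzenberger (1991) and Li et al. (2022). The relative entropy viewpoint follows Dupuis & Ellis (1997). The passage from path estimates to exit times and spanning trees follows Freidlin & Wentzell (2012), and the use of balance equations across cuts follows Puhalskii (2023). Large deviations of a slow variable driven by a quadratic function of a fast Gaussian process were studied by Bouchet et al. (2016, 2021). In SGD this mechanism and ordinary barrier crossing occur at the same exponential order, and the main work is to treat them together.

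## 2 Gradient Noise and SGD Dynamics Near Connected Minima

Let $\ell_i$ be finitely many smooth per-example losses on $\mathbb R^n$, with probabilities $\mu_i>0$. Write $\langle\cdot\rangle$ for the average over $i$, and set
$$L=\langle\ell_i\rangle,\quad g_i=\nabla\ell_i,\quad H=\nabla^2L,\quad C(\theta)=\langle g_ig_i^\top\rangle-\nabla L\nabla L^\top .$$
The *sharpness* is $S=\operatorname{tr}H$. With independent indices $i_0,i_1,\dots$ of law $\mu$, SGD is
$$\theta_{t+1}=\theta_t-\varepsilon\sum_{k=Bt}^{Bt+B-1}g_{i_k}(\theta_t),\qquad \varepsilon=\frac\eta B. \tag{1}$$
Throughout, $B\ge1$ is fixed and $\eta\to0$. Open balls are written $\mathcal B(x,r)$.

**Assumption 1 (Manifold of minima).** $M$ is a smooth embedded submanifold on which $\nabla L=0$, $H\succeq0$ and $\ker H(u)=T_uM$. Its components may have different dimensions and losses.

**Assumption 2 (Hessian-aligned noise).** $C(u)=H(u)$ for $u\in M$.

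Assumption 2 is the relation used by Xie et al. (2021), imposed only on $M$. It holds exactly for label noise and for sampled soft labels (Appendix B). If $C=cH$ with $c>0$, replace $(\ell_i,\eta)$ by $(\ell_i/c,c\eta)$.

**Gradient noise analysis.** Let $\Pi(u)$ and $N(u)$ be the orthogonal projections onto the tangent and normal spaces. Since $\langle g_ig_i^\top\rangle=H$ on $M$, every $g_i(u)$ is normal.

We use the following standard facts (Falconer, 1983; Li et al., 2022). Gradient flow started at $\theta$ near $M$ converges exponentially to a point $\Phi(\theta)\in M$. The map $\Phi$ is smooth, $D\Phi\,\nabla L=0$, and $D\Phi=\Pi$ on $M$.

The field $G_i=D\Phi\,g_i$ therefore vanishes on $M$. Define
$$\Gamma_i(u)=DG_i(u),\qquad A(u)=\langle\Gamma_i\Gamma_i^\top\rangle .$$
Each $\Gamma_i$ vanishes on tangent vectors and maps normal vectors to tangent vectors, and $\langle\Gamma_i\rangle=0$. It measures how example $i$ converts a normal fluctuation into motion along $M$.

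**SGD dynamics.** Applying the Laplacian to $D\Phi\,\nabla L=0$ at a point of $M$ gives
$$b:=\tfrac12\langle D^2\Phi[g_i,g_i]\rangle=-\tfrac14\nabla_MS. \tag{2}$$
We call $\dot u=b(u)$ the *sharpness flow*. It is the limit found by Li et al. (2022).

A *rest point* is either a critical point of $S|_M$ or a critical point of $L$ outside $M$. It is *stable* if it is a local minimum of $S|_M$ or of $L$, respectively. The set $\Omega=M\cup\{\nabla L\ne0\}$ is open by Assumption 1.

## 3 SGD Escape Theory

Assumptions 1 and 2 are in force from now on. All proofs are in Appendix A.

**Escape paths.** A *path* is a finite concatenation of pieces of the following three kinds. Its cost is the sum of their costs.

1. An *excursion* solves $\dot\theta=-\langle(1+\alpha_i)g_i(\theta)\rangle$ for a finite time. The control $\alpha$ is piecewise constant, with $\alpha_i\ge-1$ and $\langle\alpha_i\rangle=0$. The cost is
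$$\int\operatorname{Ent}(\alpha)\,dt,\qquad \operatorname{Ent}(\alpha)=\langle(1+\alpha_i)\log(1+\alpha_i)\rangle .$$
2. A *relaxation* is a gradient flow trajectory converging to a point of $M$, together with its limit. It costs nothing.
3. A *glide* is a Lipschitz curve $(u_s,Y_s)$ on a finite interval, where $u_s\in M$ and the $Y_{s,i}$ are normal vectors at $u_s$ with $\langle Y_i\rangle=0$. We require
$$\dot u=-\tfrac14\nabla_MS-\langle\Gamma_iY_i\rangle,\qquad H\Sigma+\Sigma H=H-\langle g_iY_i^\top+Y_ig_i^\top\rangle. \tag{3}$$
The second equation defines a symmetric operator $\Sigma$ on the normal space, which must be positive definite. The cost is
$$\frac12\int\langle Y_i^\top\Sigma^{-1}Y_i\rangle\,ds. \tag{4}$$

Excursions carry the classical Freidlin–Wentzell action and last $O(\varepsilon^{-1})$ steps. Glides last $O(\varepsilon^{-2})$ steps. During a glide, example $i$ is drawn with the slightly biased probability $\mu_i(1+v^\top\Sigma^{-1}Y_i)$, where $v=\theta-\Phi(\theta)$. The normal fluctuation keeps a small covariance $\varepsilon\Sigma$, and its correlation with the sampled examples pushes the parameters along $M$.

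Define
$$V(x,y)=\lim_{r\downarrow0}\ \inf\{\text{cost of a path from }\mathcal B(x,r)\text{ to }\mathcal B(y,r)\}.$$
None of these objects depends on $B$ or $\eta$.

**Langevin dynamics.** For comparison, isotropic Langevin diffusion at temperature $D$ has stationary density proportional to $e^{-L/D}$. If $L$ is confining and $M$ is its compact connected set of global minimizers, this law converges as $D\to0$ to a density on $M$ proportional to $\det(H|_{\rm normal})^{-1/2}$ (Hwang, 1980). Every open part of $M$ retains positive probability.

**SGD escape.** SGD behaves differently. The first result allows degenerate and non-isolated critical points of the sharpness.

**Theorem 3.1 (Sharpness does not rise).** *Let $K\subset\Omega$ be compact and $h>0$. There are $r,c>0$ such that, for small $\eta$ and all $\theta_0\in K$ with $|\nabla L(\theta_0)|\le r$, the following holds with probability at least $1-e^{-cB/\eta}$. For every $t\le e^{cB/\eta}$ before the first exit from $K$,*
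$$\operatorname{dist}(\theta_t,M)\le h,\qquad S(\theta_t)\le\min_{t'\le t}S(\theta_{t'})+h .$$

The second result gives the exact exponent.

**Theorem 3.2 (SGD escapes locally flattest minima).** *Let $a$ be a nondegenerate local minimum of $S|_M$, and let $K\subset\Omega$ be a compact set whose only rest point is $a$. Let $D_h\subset K$ be open neighborhoods of $a$, indexed by an open interval, with $\overline{D_h}\subset D_{h'}$ for $h<h'$. Let $\tau_h$ be the exit time of (1) from $D_h$, and set*
$$\Delta(h)=\inf\{\text{cost of a path from }a\text{ to }\mathbb R^n\setminus D_h\}.$$
*Then $\Delta(h)\in(0,\infty]$. If $\theta_0\to a$, then at every continuity point of the nondecreasing function $\Delta$,*
$$\lim_{\eta\to0}\frac\eta B\log\mathbb E\tau_h=\Delta(h),\qquad \frac\eta B\log\tau_h\to\Delta(h)\ \text{ in probability}.$$

For example, for small $h$ let $D_h$ be the component of $\{L+S\circ\Phi<L(a)+S(a)+h\}$ containing $a$. Lemma 3(a) below gives $\Delta(h)\ge ch$, although one can leave $D_h$ along $M$ without raising the loss.

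**Minima selection.** Comparing different minima requires a global assumption.

**Assumption 3 (Trapping region).** $K$ is a compact domain with smooth boundary, on which every $-g_i$ points strictly inward. It contains finitely many rest points $a_1,\dots,a_m$. If $a_j\in M$, then $A(a_j)$ is positive definite on $T_{a_j}M$. Otherwise $C(a_j)\succ0$. Some rest point $a_*$ has $V(a_j,a_*)<\infty$ for all $j$.

For small $\eta$, SGD preserves $K$ and has at least one stationary law there. Write $V_{jk}=V(a_j,a_k)$. Let $E_j$ be the minimum of $\sum_{k\to l}V_{kl}$ over spanning trees on $\{1,\dots,m\}$ directed toward $j$.

**Theorem 3.3 (SGD selects locally flattest minima).** *Suppose Assumption 3 holds.*

*(i) Let $a$ be a stable rest point and $\theta_0\to a$. Let $\tau$ be the first time that SGD comes within a fixed, sufficiently small distance of another stable rest point. Then*
$$\lim_{\eta\to0}\frac\eta B\log\mathbb E\tau=\min_{a'\ne a\ \mathrm{stable}}V(a,a').$$

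*(ii) Any stationary laws $\pi_\eta$ on $K$ satisfy the large deviation principle with speed $B/\eta$ and rate function*
$$W(\theta)=\min_j\,[E_j+V(a_j,\theta)]-\min_jE_j .$$

*(iii) $W$ vanishes only at stable rest points. In particular, $W>0$ at every point of $M$ that is not a local minimizer of $\operatorname{tr}H$ on $M$.*

## 4 Exact Analysis of a Test Model

We now evaluate the exponents in a model with two outputs and noisy labels. The parameters are $x\in\mathbb R^2$ and an angle $z\in\mathbb R/2\pi\mathbb Z$. A periodic coordinate changes nothing in the proofs. Let $J$ be rotation by $\pi/2$, and put
$$f(x,z)=\sigma(z)e^{\vartheta(z)J}x,\qquad \ell_\xi=\tfrac12|f-\xi|^2,\qquad \xi\text{ uniform on }\{\pm1\}^2 .$$
Here $\sigma>0$ is an even Morse function, and $\vartheta$ is a smooth circle map whose derivative $\omega$ is even. Set $\beta=\sigma'/\sigma$ and assume $\omega>|\beta|$.

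Then $L=1+\sigma^2|x|^2/2$, the minima form the circle $M=\{x=0\}$, and $S=2\sigma^2$ on $M$. Neither $L$ nor the covariance on $M$ depends on $\omega$. Define a periodic function $\psi$ by
$$\psi'=\frac{(\log S)'}{\beta^2+\omega^2}=\frac{2\beta}{\beta^2+\omega^2}.$$
Choose $R_0>\sqrt2/\min\sigma$. For a local minimum $a$ of $S$, let $D_h=\{|z-a|<h,\ |x|<R_0+h\}$, where $[a-h,a+h]$ contains no other critical point of $S$.

**Proposition 1.** *Assumptions 1–3 hold with $K=\{|x|\le R_0\}$, and:*

*(a) $W=\psi-\min\psi$ on $M$, and $\Delta(h)=\min_\pm\psi(a\pm h)-\psi(a)$.*

*(b) A path from $a$ that leaves $D_h$ without gliding costs at least $\min_\pm\big|\int_a^{a\pm h}(\beta^2+\omega^2)^{-1/2}dz\big|$.*

*(c) Suppose that $S$ has exactly two local minima, $0$ and $\pi$, with $S(0)<S(\pi)$. If $\omega$ is a large constant integer, $\pi_\eta$ concentrates exponentially at $z=0$. For another choice of $\omega$, it concentrates exponentially at $z=\pi$.*

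As $h\to0$, the true exponent $\Delta(h)$ has order $h^2$, while the bound in (b) has order $h$. The classical action therefore overestimates the exponent by an unbounded factor.

## 5 Discussion

**Sharpness barriers act like loss barriers.** Xie et al. (2021) set aside the zero-eigenvalue directions because the noise vanishes along them. Our results show that these directions carry selection at the same exponential order as barrier crossing.

The following expansion is a guide to the size of the effect and is not used in the proofs. For small $Y$ we have $\Sigma\approx N/2$, so the least cost of a velocity $\dot u$ is approximately $(\dot u-b)^\top A^{-1}(\dot u-b)$. For a shallow climb along a one-dimensional $M$, this gives $\log\tau\approx(B/\eta)\int dS/A$.

**Only the ratio of batch size to learning rate enters the exponent.** The control problem is the same for every $B$, including $B=1$. No Gaussian approximation of the noise is made.

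**Flatness selects the candidates but does not rank them.** Theorem 3.3(iii) is a rigorous form of the exponential preference for flat minima. In the test model with large constant $\omega$, we have $\psi\approx\omega^{-2}\log S$, so the stationary weight behaves like $S^{-B/(\eta\omega^2)}$. The Langevin weight is $S^{-1}$. Yet Proposition 1(c) shows that no formula using only $L$ and the covariance on $M$ can identify the winner in general.

**Scope.** We obtain exponents, not prefactors, in fixed dimension and for small learning rates. We do not cover singular sets of minima or noiseless interpolation, where $C=0$ on $M$. Conservation laws can make $A$ singular. This excludes Theorem 3.3, but Theorems 3.1 and 3.2 place no condition on $A$.

## 6 Conclusion

When the noise covariance is proportional to the Hessian, SGD discriminates exponentially among minima of equal loss that no barrier separates. Its escape times and stationary distribution are governed by one control problem, which combines excursions through higher loss with glides along the minima. Within the manifold, the selected points are local minimizers of the Hessian trace, and the competition among them depends on the per-example gradients.

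## References

- W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241, 2024.
- W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes. arXiv:2503.16398, 2025.
- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
- F. Bouchet, T. Grafke, T. Tangarife, E. Vanden-Eijnden. Large deviations in fast-slow systems. J. Stat. Phys., 2016.
- F. Bouchet, R. Tribe, O. Zaboronski. Sample-path large deviations for stochastic evolutions driven by the square of a Gaussian process. arXiv:2102.09022, 2021.
- A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. arXiv:2106.06530, 2021.
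- A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.
- L. Di Carlo, C. Goddard, D. J. Schwab. Entropic confinement and mode connectivity in overparameterized neural networks. arXiv:2512.06297, 2025.
- F. Draxler, K. Veschgini, M. Salmhofer, F. Hamprecht. Essentially no barriers in neural network energy landscape. ICML, 2018.
- P. Dupuis, R. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.
- K. Falconer. Differentiation of the limit mapping in a dynamical system. J. London Math. Soc., 1983.
- M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 2012.
- S. Hochreiter, J. Schmidhuber. Flat minima. Neural Computation, 1997.
- C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. Ann. Probab., 1980.
- H. Ibayashi, M. Imaizumi. Exponential escape efficiency of SGD from sharp minima in non-stationary regime. arXiv:2111.04004, 2021.
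- G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab., 1991.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- T. Mori, L. Ziyin, K. Liu, M. Ueda. Power-law escape rate of SGD. ICML, 2022.
- B. Nectoux. The Eyring–Kramers formula for non-Gibbsian diffusions in a double-well potential. arXiv:2612.22087, 2026.
- F. Pashakhanloo, A. Koulakov. Stochastic gradient descent-induced drift of representation in a two-layer neural network. arXiv:2302.02563, 2023.
- A. Puhalskii. Large deviation limits of invariant measures. Stochastics and Dynamics, 2023.
- Z. Xie, I. Sato, M. Sugiyama. A diffusion theory for deep learning dynamics: stochastic gradient descent exponentially favors flat minima. ICLR, 2021; arXiv:2002.03495.

## Appendix A. Proofs

### A.1 Preliminaries

Fix a compact $K\subset\Omega$ and a compact neighborhood $K'\subset\Omega$ of it. The letters $c,C$ without an argument denote positive constants independent of $\varepsilon$. On $K'$, "near $M$" means that $|\nabla L|$ is below a small constant. A smooth function that vanishes on $M$ is $O(|\nabla L|)$ on $K'$. Operators on normal spaces are extended by zero.

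Let $u$ be a smooth map equal to $\Phi$ near $M$, and put $v=\theta-u$. Near $M$ we have $|v|\asymp|\nabla L|$ and $\tilde L:=L-L\circ\Phi\asymp|v|^2$. Taylor's formula gives
$$G_i=\Gamma_i(u)v+O(|v|^2),\quad \nabla L=H(u)v+O(|v|^2),\quad \Pi(u)v=O(|v|^2). \tag{5}$$

Let $S_*$ be an upper bound for $S\circ\Phi$ near $M$. Let $\chi$ be a smooth nonincreasing cutoff on $[0,\infty)$, with small support and equal to 1 near 0. Set
$$\hat S=S_*+\chi(\tilde L)(S\circ\Phi-S_*),$$
extended by $S_*$ away from $M$. Then $\hat S=S\circ\Phi$ near $M$, and $\nabla\hat S\cdot\nabla L\ge0$ on $K'$. Put $U=L+\hat S$.

We process one example at a time:
$$x_{k+1}=x_k-\varepsilon g_{i_k}(\bar x_k),\qquad \bar x_k=x_{B\lfloor k/B\rfloor},\qquad x_{Bt}=\theta_t .$$
Let $\mathbb P$ be the true law of the indices and $\mathbb Q$ any other law. Write $\mu_i(1+\alpha_{k,i})$ for the conditional $\mathbb Q$-probability of $i_k=i$ given the past, and $\mathbb E_k$ for the conditional expectation. The chain rule and Pinsker's inequality give
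$$\operatorname{KL}(\mathbb Q|\mathbb P)=\mathbb E_{\mathbb Q}\sum_k\operatorname{Ent}(\alpha_k),\qquad |\alpha|^2\le C\operatorname{Ent}(\alpha).$$
Set $m_k=|\nabla L(x_k)|$, $u_k=u(x_k)$, $v_k=v(x_k)$ and $\Delta_kf=f(x_{k+1})-f(x_k)$. The *weight* of step $k$ is
$$w_k=\varepsilon(m_k^2+|\alpha_k|^2+\varepsilon).$$

**Lemma 1.** *Let $f$ be smooth, with $\nabla f\cdot g_i=0$ on $M$ for all $i$. If $x_k\in K'$, then $|\Delta_kf|^2\le C\varepsilon w_k$ and*
$$\mathbb E_k\Delta_kf=-\varepsilon\nabla f\cdot(\nabla L+\langle\alpha_{k,i}g_i\rangle)+\tfrac{\varepsilon^2}2\langle\nabla^2f[g_i,g_i]\rangle+O(\sqrt\varepsilon\,w_k),$$
*with coefficients evaluated at $x_k$.*

*Proof.* The first bound follows from $|\Delta_kf|\le C\varepsilon(m_k+\varepsilon)$. For the second, expand to second order. Replacing $\bar x_k$ by $x_k$ changes the mean of the first-order term, up to sign, by
$$\varepsilon\nabla f\cdot(H+\langle\alpha_{k,i}\nabla^2\ell_i\rangle)(x_k-\bar x_k)+O(\varepsilon^3).$$
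On $M$ we have $H\nabla f=\langle g_i(g_i\cdot\nabla f)\rangle=0$. So this error, like the remaining ones, is $O(\varepsilon^2(m_k+|\alpha_k|+\varepsilon))=O(\sqrt\varepsilon w_k)$. ∎

The lemma applies to $L$, to $\hat S$, and to the entries of $u$ and $vv^\top$. If the total weight up to a stopping time has bounded expectation, Doob's inequality shows that their martingale parts are uniformly $O(\sqrt\varepsilon)$ in $L^2$.

**Lemma 2.** *Let $K_1\subset K$ be compact and contain no rest point. Let $U_1=\hat S+\kappa L$ with $\kappa>0$ small enough. If $K_1\cap M=\emptyset$, we may instead take $U_1=L$. There are $c,C_0>0$ such that, for small $\varepsilon$,*
$$\exp\frac{U_1(\theta_t)+c\varepsilon^2t}{C_0\varepsilon},$$
*stopped on leaving $K_1$, is a $\mathbb P$-supermartingale. In particular, for every $R$ there is $T$ such that staying in $K_1$ for $T/\varepsilon^2$ steps has probability at most $e^{-R/\varepsilon}$.*

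*Proof.* Enlarge $K_1$ slightly to contain the intermediate points $x_k$. By (2), $\frac12\langle\nabla^2\hat S[g_i,g_i]\rangle=-\frac14|\nabla_MS|^2$ on $M$. Hence, for small $\kappa$, compactness gives $\frac12\langle\nabla^2U_1[g_i,g_i]\rangle\le-2c+C|\nabla L|$ on $K_1$. Lemma 1 then yields, for every $\alpha_k$,
$$\mathbb E_k\Delta_kU_1\le-\kappa\varepsilon m_k^2+C\varepsilon m_k|\alpha_k|-2c\varepsilon^2+C\sqrt\varepsilon w_k\le C_0\varepsilon\operatorname{Ent}(\alpha_k)-c\varepsilon^2 .$$
The same holds for $U_1=L$ when $|\nabla L|$ is bounded below. Conclude with the variational formula $\log\langle e^{y_i}\rangle=\sup_\alpha[\langle(1+\alpha_i)y_i\rangle-\operatorname{Ent}(\alpha)]$. ∎

Write $\lambda=\frac12\langle Y_i^\top\Sigma^{-1}Y_i\rangle$ for the running cost of a glide. Since $\|\Sigma\|\le C(1+|Y|)$,
$$\min(|Y|,|Y|^2)\le C\lambda. \tag{6}$$
We compare points using the distance $d=(|u-\tilde u|^2+|v-\tilde v|^2)^{1/2}$. It is equivalent to Euclidean distance and equals it on $M$.

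**Lemma 3.** *(a) Every path in $K'$ satisfies*
$$U(\mathrm{end})-U(\mathrm{start})+\tfrac12\int|\nabla L|^2dt+\tfrac18\int|\nabla_MS|^2ds\le C\cdot\mathrm{cost}.$$
*The first integral is over excursions and relaxations, and the second is over glides.*

*(b) Let $y,\tilde y$ be excursions in $K'$ with the same control. While their distance $d$ is small, $\dot d\le C(|\alpha|^2+|\nabla L(y)|^2)\,d$.*

*(c) At a point of $M$, let $\gamma\ge0$ and $Y_i'=NY_i-\gamma g_i$. Let $\Sigma'\succeq N\Sigma_0N+\frac\gamma2N$ be positive definite on the normal space. Then*
$$Y_i'^\top\Sigma'^{-1}Y_i'\le\sup_y\,(2y\cdot Y_i-y^\top\Sigma_0y)+2\gamma|g_i|^2 .$$

*Proof.* (a) On excursions and relaxations, $\dot U\le-|\nabla L|^2+C|\nabla L||\alpha|$. On glides, $\dot U\le-\frac14|\nabla_MS|^2+C|\nabla_MS||Y|$. Apply Young's inequality and (6), using the boundedness of $\nabla_MS$ when $|Y|>1$.

(b) Away from $M$ this is the Lipschitz property. Near $M$,
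$$\dot u=-\langle\alpha_iG_i\rangle,\qquad \dot v=-\nabla L-\langle\alpha_i(g_i-G_i)\rangle .$$
Integrate along the segment from $u$ to $\theta$, using $\Phi(\theta)=\Phi(u)$. This gives $G_i=\tilde\Gamma_i(\theta)v$ with $\tilde\Gamma_i$ smooth, and
$$\nabla L=\tilde H(\theta)v,\qquad \tilde H=\int_0^1(H+D\Phi)(u+rv)\,dr .$$
On $M$, $\tilde H=H+\Pi\succ0$. With $\delta v=\tilde v-v$, we obtain
$$\tfrac12(d^2)'\le-c|\delta v|^2+C(|v|+|\alpha|)\,d\,|\delta v|+C|\alpha||v|d^2\le C(|\alpha|^2+|v|^2)d^2 .$$

(c) The left side is the supremum over normal $y$ of $2y\cdot Y_i'-y^\top\Sigma'y$. Also $-2\gamma y\cdot g_i-\frac\gamma2|y|^2\le2\gamma|g_i|^2$. ∎

### A.2 SGD follows every path at its cost

**Proposition 2.** *Given a path from $x$ to $y$ of cost $R$, and $\delta>0$, there are $r,T>0$ with the following property. For small $\varepsilon$ there is $t\le T/\varepsilon^2$ such that*
$$\mathbb P_{\theta_0}(|\theta_t-y|<\delta)\ge e^{-(R+\delta)/\varepsilon}\qquad\text{for all }\theta_0\in\mathcal B(x,r).$$

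*Proof.* By the Markov property it suffices to treat one piece, choosing the radii backward along the path. Durations are rounded to whole batches. For any event $\mathcal E$,
$$\log\mathbb P(\mathcal E)\ge-\frac{\operatorname{KL}(\mathbb Q|\mathbb P)+\log2}{\mathbb Q(\mathcal E)} .$$
So we need a law $\mathbb Q$ with $\varepsilon\operatorname{KL}\le R+\delta/2$ under which success has probability tending to one, uniformly in $\theta_0$.

For an excursion, take $\alpha_k=\alpha(k\varepsilon)$ and apply Doob's and Gronwall's inequalities. For a relaxation, do the same with $\alpha=0$ for a long finite time.

Now let $(z_s,Y_s)$ be a glide. Put $q_i=\Sigma^{-1}Y_i$ and $Z=H+\Pi+\langle g_iq_i^\top\rangle$. By (3), $Z\Sigma+\Sigma Z^\top=H$. The matrix $Z$ is the identity on the tangent space and preserves the normal space. By Lyapunov's theorem, its eigenvalues have positive real parts. Hence, for each Lipschitz family of symmetric matrices $\Theta_s$, the equation $Z^\top X+XZ=\Theta$ has a Lipschitz solution $X_s$. It satisfies $\operatorname{tr}(XH)=\operatorname{tr}(\Theta\Sigma)$.

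Evaluate all coefficients at $s=k\varepsilon^2$, and let $d_k=|x_k-z_{k\varepsilon^2}|$. Fix a small $\rho$. Take $\alpha_{k,i}=q_i\cdot v_k$ until the first index $\nu$ at which $d_k>\rho$ or the glide ends, and take $\alpha_k=0$ afterward. The constants below do not depend on $\rho$ or $r$. For $k<\nu$ we have $w_k\asymp\varepsilon|v_k|^2+\varepsilon^2$. Lemma 1 and (5) give
$$\mathbb E_k\Delta_k(v^\top Xv)=-\varepsilon v_k^\top\Theta v_k+\varepsilon^2\operatorname{tr}(\Theta\Sigma)+O((d_k+\sqrt\varepsilon)w_k), \tag{7}$$
$$\mathbb E_k\Delta_ku=\varepsilon^2b-\varepsilon\langle\Gamma_iv_kv_k^\top q_i\rangle+O((d_k+\sqrt\varepsilon)w_k). \tag{8}$$
The error in (7) includes the change of $X_s$ over one step.

First take $\Theta=I$. Then $X$ is uniformly positive definite, and the right side of (7) is at most $-\frac\varepsilon2|v_k|^2+C\varepsilon^2$. Thus $\mathbb E_{\mathbb Q}\sum_{k<\nu}w_k\le C$. With probability tending to one, the finitely many martingale parts used here are therefore uniformly $o(1)$.

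On that event, summing (7) gives $\sum_{k<\nu}w_k\le C$. Also $|v_0|\le C_1r$, and the drift in (7) is negative when $|v_k|>C_1r$. Summing from the last index at which $|v|\le C_1r$ gives $|v_k|\le Cr$ for all $k\le\nu$.

Next choose $\Theta$ to represent each component of the quadratic map $v\mapsto\langle\Gamma_ivv^\top q_i\rangle$. The corresponding traces are the components of $\langle\Gamma_iY_i\rangle$. Sum (7) and (8) and compare with (3). This gives
$$d_k\le Cr+C\sum_{j<k}d_jw_j+o(1),\qquad k\le\nu .$$
Gronwall's inequality yields $d_k\le Cr$. For $r$ small compared with $\rho$ and $\delta$, the process follows the whole glide and ends in $\mathcal B(y,\delta)$.

Finally, $\varepsilon\operatorname{Ent}(\alpha_k)\le\frac\varepsilon2v_k^\top\langle q_iq_i^\top\rangle v_k+C\rho w_k$. Take $\Theta=\frac12\langle q_iq_i^\top\rangle$, for which $\operatorname{tr}(\Theta\Sigma)=\lambda\ge0$. Summing (7) in expectation gives $\varepsilon\operatorname{KL}\le R+C\rho+o(1)$. Choose $\rho$ small. ∎

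### A.3 Every sufficiently likely transition comes from a path

**Proposition 3.** *Let $K\subset\Omega$ be compact and $T,R,\delta>0$. For small $\varepsilon$, the following holds for every $\theta_0\in K$ and every set $F$. If*
$$\mathbb P_{\theta_0}\big(\exists\,t\le T/\varepsilon^2:\ \theta_t\in F,\ \theta_0,\dots,\theta_t\in K\big)\ge e^{-R/\varepsilon},$$
*then some path of cost at most $R+\delta$ starts within $\delta$ of $\theta_0$ and ends within $\delta$ of $F$.*

*Proof.* We condition on the event, select one trajectory, and build a path that stays close to it. Fix a small $\rho>0$. Constants may depend on $K',T,R,\delta$ but not on $\rho$. The notation $o(1)$ refers to $\varepsilon\to0$ with $\rho$ fixed.

**Step 1: selecting a trajectory.** Let $\mathbb Q$ be the conditional law, and let $\nu$ be $B$ times the hitting time of $F$. Then $\mathbb E_{\mathbb Q}\,\varepsilon\sum_{k<\nu}\operatorname{Ent}(\alpha_k)\le R$. Lemma 1 gives
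$$\mathbb E_k\Delta_kL\le-\tfrac\varepsilon2m_k^2+C\varepsilon\operatorname{Ent}(\alpha_k)+C\varepsilon^2,$$
so $\mathbb E_{\mathbb Q}\sum_{k<\nu}w_k\le C$. By Markov's inequality, with probability bounded away from zero,
$$\varepsilon\sum_{k<\nu}\operatorname{Ent}(\alpha_k)\le R+\delta/2,\qquad \sum_{k<\nu}w_k\le C. \tag{9}$$

With probability tending to one, the martingale parts of $u$ and $vv^\top$ are uniformly $o(1)$. By Azuma's inequality and a union bound, so is the martingale part of $x_k$ over every window of at most $\varepsilon^{-3/2}$ steps. Fix one trajectory with all these properties. The rest of the proof is deterministic.

**Step 2: dividing the trajectory.** Consider the maximal runs of steps with $m_k>\rho^4$. Call a run *high* if $m_k>\rho$ somewhere in it. By (9), a run has at most $C\rho^{-8}/\varepsilon$ steps. Since $m_k$ changes by $O(\varepsilon)$ per step, each high run not starting at 0 has weight at least $c\rho^3$. So there are $O(\rho^{-3})$ high runs.

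The other steps have $m_k\le\rho$. Cut each interval of such steps into *blocks* of weight between $\rho$ and $2\rho$, allowing its last block to be lighter. This takes $O(1/\rho)$ cuts.

**Step 3: moment equations on a block.** Consider a block $k_0\le k<k_1$ of weight $w$, and put $\bar u=u_{k_0}$. Since $|\mathbb E_k\Delta_ku|\le Cw_k$, we have $|x_k-\bar u|\le C\rho$ throughout the block. Define, with sums over the block,
$$\hat\alpha_k=\alpha_k\mathbf 1_{\{|\alpha_k|\le\sqrt\rho\}},\quad \bar s=\varepsilon^2(k_1-k_0),\quad \hat\Sigma=\varepsilon\sum v_kv_k^\top,\quad \hat Y_i=\varepsilon\sum\hat\alpha_{k,i}v_k .$$
The last three quantities are $O(w)$, and $\langle\hat Y_i\rangle=0$. Because $|v_k|\le C\rho$, the truncation changes $\hat Y_i$ by $O(\sqrt\rho\,w)$.

Sum Lemma 1 for $u$ and $vv^\top$, using (2) and (5). With coefficients at $\bar u$,
$$u_{k_1}-\bar u=\bar s\,b-\langle\Gamma_i\hat Y_i\rangle+O(e), \tag{10}$$
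$$H\hat\Sigma+\hat\Sigma H=\bar sH-\langle g_i\hat Y_i^\top+\hat Y_ig_i^\top\rangle+O(e), \tag{11}$$
where $e=\sqrt\rho\,w+m_{k_0}^2+m_{k_1}^2+o(1)$, with a nonnegative $o(1)$ term.

At the cuts, and at the indices $0$ and $\nu$ when they bound a block, $m_k=O(\rho)$. At the other block endpoints, $m_k=O(\rho^4)$. Hence
$$\sum_{\rm blocks}e\le C\sqrt\rho. \tag{12}$$

**Step 4: replacing a block by a glide.** Suppose the path built so far ends at $z_0\in M$, with $d=|z_0-\bar u|$ small. Put $\gamma=\Lambda(dw+e)$ for a large constant $\Lambda$. Starting at $z_0$, solve the first equation of (3) for time $\bar s$, with feedback control
$$Y_i(z)=\big(N(z)\hat Y_i-\gamma g_i(z)\big)/\bar s .$$
The correction $-\gamma g_i$ enlarges $\Sigma$ enough to absorb the error in (11), as we now check.

Along the solution, $|z-\bar u|\le d+C(w+\gamma)$. Since $w^2\le2e$, equations (10) and (11) hold with coefficients at $z$ and error $O(\gamma/\Lambda+\rho\gamma)$. Multiply (11) on both sides by $N=N(z)$ and compare with (3). The map $X\mapsto HX+XH$ has a bounded inverse on the normal space, so
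$$\bar s\,\Sigma=N\hat\Sigma N+\gamma N+O(\gamma/\Lambda+\rho\gamma)\succeq N\hat\Sigma N+\tfrac\gamma2N$$
for $\Lambda$ large and $\rho$ small. The curve is therefore a glide. By (10), it ends within $d+C\gamma$ of $u_{k_1}$.

To bound its cost, note that for every $y$,
$$2y\cdot\hat Y_i-y^\top\hat\Sigma y=\varepsilon\sum\big(2\hat\alpha_{k,i}\,y\cdot v_k-(y\cdot v_k)^2\big)\le\varepsilon\sum\hat\alpha_{k,i}^2 .$$
Also $\frac12\langle\hat\alpha_{k,i}^2\rangle\le\operatorname{Ent}(\alpha_k)+C\sqrt\rho\,|\alpha_k|^2$. Lemma 3(c), applied to $(\bar sY,\bar s\Sigma)$, bounds the cost by
$$\varepsilon\sum\operatorname{Ent}(\alpha_k)+C\gamma .$$

**Step 5: replacing a high run by an excursion.** Use each control $\alpha_k$ of the run for time $\varepsilon$. The cost is exactly $\varepsilon\sum\operatorname{Ent}(\alpha_k)$. For fixed $\rho$ the duration is bounded. By Step 1 and Gronwall's inequality, the solution started at the first point of the run stays within $o(1)$ of the trajectory.

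Apply the same control from the current end of our path, whose initial distance from that solution is at most $d+C\rho^4$. If the run has weight $w$, Lemma 3(b) bounds the distance to the trajectory by
$$\exp(Cw)\,(d+C\rho^4)+o(1).$$
Unless the run is the final piece, append a relaxation. This does not change the coordinate $u$, so the same bound holds for the value of $d$ entering the next block.

**Step 6: adding the errors.** Start the path at $x_0$ if the first piece is a high run, and at $u_0$ otherwise. By (9), (12) and the discrete Gronwall inequality, at every stage
$$d\le C(\sqrt\rho+\rho^{-3}\rho^4)+o(1)\le C\sqrt\rho .$$
For small $\rho$, this justifies inductively that $d$ is small and that the path stays in $K'$. It also gives $\sum\gamma\le C\sqrt\rho$. The path ends within $C\sqrt\rho$ of $x_\nu\in F$ and costs at most $R+\delta/2+C\sqrt\rho$. Choose $\rho$ small. ∎

### A.4 Proof of Theorem 3.1

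By Sard's theorem, the critical values of $S|_M$ on $M\cap K'$ form a compact null set. Choose finitely many closed intervals $I$ of positive length that avoid it, such that every interval of length $h/2$ between the extreme values of $S$ on $M\cap K'$ contains one of them in its interior.

Take $e_0$ small. Apply Lemma 2, with a common $\kappa$, to the sets
$$\{\theta\in K\text{ near }M:\ \tilde L\le e_0,\ S\circ\Phi\in I\}.$$
Then choose $e_1\le e_0$ such that $\kappa e_1<|I|/2$ for all $I$, and such that $\tilde L\le e_1$ implies $\operatorname{dist}(\theta,M)\le h$ and $|S-S\circ\Phi|\le h/8$. Choose $r$ so that $\tilde L(\theta_0)<e_1/2$.

A violation of the conclusion requires one of two upcrossings. Either $\tilde L$ crosses $[e_1/2,e_1]$, or $S\circ\Phi$ crosses some $I$ while $\tilde L\le e_1$. In each case a function $U_1$ from Lemma 2 rises by a fixed amount within a compact set without rest points. By the maximal inequality, such a crossing starts at a given step with probability at most $e^{-3c/\varepsilon}$, for some $c>0$. A union bound over $e^{c/\varepsilon}$ steps finishes the proof. ∎

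### A.5 Proof of Theorem 3.2

We first move the starting point of a path to $a$, with bounds that do not depend on its duration.

**Lemma 4.** *In the setting of Theorem 3.2, fix $R$. Consider a path in $K$ of cost at most $R$, starting at a sufficiently small distance $d_0$ from $a$. There is a path from $a$ whose endpoint differs by at most $Cd_0$ and whose cost is larger by at most $Cd_0$.*

*Proof.* On excursions and relaxations, use the same controls and Lemma 3(b). Before each glide, let the new path relax to $M$. This does not increase $d$.

Along a glide $(u_s,Y_s)$, give the new path $z_s$ the control
$$Y_i'=N(z)Y_i-\gamma g_i(z),\qquad \gamma=\Lambda|z-u||Y| .$$
The solution of (3) has the form $\Sigma=\frac12N(u)+\mathcal L_uY$, where $\mathcal L_u$ is linear, smooth in $u$, and includes the normal projection of each $Y_i$. Thus $\Sigma'=\frac12N(z)+\mathcal L_zY+\gamma N(z)$. Since $N(z)N(u)N(z)\preceq N(z)$, a large $\Lambda$ gives
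$$\Sigma'\succeq N(z)\Sigma N(z)+\tfrac\gamma2N(z).$$
This is positive definite on the normal space when $d=|z-u|$ is small. By Lemma 3(c), the running cost rises by at most $Cd|Y|$.

The nondegeneracy of $a$ gives $(z-u)\cdot(b(z)-b(u))\le-2c\,d^2$ when $u$ lies in a fixed small ball $\mathcal B(a,r_0)$ and $d$ is small. By (6), $C|Y|\le c+C'\lambda$. Therefore
$$\dot d\le\big(-c+C\mathbf 1_{\{u\notin\mathcal B(a,r_0)\}}+C\lambda\big)\,d .$$

Lemma 3(a) bounds both $\int|\nabla L|^2dt$ and the gliding time outside $\mathcal B(a,r_0)$. Hence $d\le Cd_0e^{-cs}$ throughout, where $s$ is the gliding time elapsed. In particular, $d$ remains small. The extra cost is at most $Cd_0\int e^{-cs}(1+\lambda)\,ds\le Cd_0$. ∎

*Proof of Theorem 3.2.* The function $U$ has a strict local minimum at $a$, so Lemma 3(a) gives $\Delta(h)>0$. Fix $h''<h<h'$.

**Step 1: upper bound.** Suppose $\Delta(h')<\infty$. By Proposition 2 there is $r>0$ such that, from $\mathcal B(a,r)$, SGD leaves $D_h$ within $O(\varepsilon^{-2})$ steps with probability at least $e^{-(\Delta(h')+\delta)/\varepsilon}$. By Lemma 2, from any point of $D_h$ it exits or enters $\mathcal B(a,r)$ within $O(\varepsilon^{-2})$ steps with probability at least $1/2$. The Markov property gives
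$$\mathbb E\tau_h\le C\varepsilon^{-2}e^{(\Delta(h')+\delta)/\varepsilon}.$$

**Step 2: lower bound.** Let $0<R<\Delta(h'')$. For small $r$, no path of cost at most $R+r$ goes from $\mathcal B(a,2r)$ to within $r$ of the complement of $D_h$. Otherwise we could stop it on first arrival and apply Lemma 4, obtaining a path from $a$ out of $D_{h''}$ of cost less than $\Delta(h'')$.

By Lemma 2, choose $T$ so that staying in $\overline{D_h}\setminus\mathcal B(a,r)$ for $T/\varepsilon^2$ steps has probability at most $e^{-R/\varepsilon}$. By Proposition 3, leaving $D_h$ from $\mathcal B(a,r)$ within $(T+1)/\varepsilon^2$ steps has probability at most $e^{-R/\varepsilon}$. One of these events follows the last visit to $\mathcal B(a,r)$ before $\tau_h$. Hence
$$\mathbb P(\tau_h\le t)\le2t\,e^{-R/\varepsilon}.$$

Let $\delta\downarrow0$, $R\uparrow\Delta(h'')$ and $h',h''\to h$. Together with Markov's inequality, the two bounds give both claims. ∎

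### A.6 Proof of Theorem 3.3

Paths starting in $K$ stay in $K$, because the fields $-g_i$ point inward and $M\cap\partial K=\emptyset$.

The set $M\cap K$ is compact. Indeed, a limit point outside $M$ would be a critical point with $H=C(\theta)\succ0$, hence isolated, which is impossible. Thus $\hat S$ extends by a constant near the rest points outside $M$, and Lemma 3(a) holds on $K$.

**Step 1: local control.** Points tending to a rest point $a$ can be joined to $a$, in both directions, at a cost tending to zero.

If $a\notin M$, use the excursion $\alpha_i=-g_i(a)\cdot\xi$ for a fixed short time $t$. For the start $a$, the derivative of the endpoint at $\xi=0$ is $tC(a)+O(t^2)$, which is invertible. The implicit function theorem gives both directions.

If $a\in M$, use the glide $Y_i=-\Gamma_i(z)^\top\xi$ with $\xi\in T_aM$. The derivative is $tA(a)+O(t^2)$, which handles nearby points of $M$. A nearby point off $M$ can first relax to $M$. To reach such a point from $a$, follow the glide by the excursion above, with a normal vector $\xi$. The combined endpoint map has an invertible, block diagonal derivative.

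Consequently, paths in the definition of $V$ may be required to start or end exactly at rest points. In particular, $V$ satisfies the triangle inequality through rest points.

**Step 2: free motion.** Gradient flow followed by sharpness flow leads from any point of $K$ to a rest point. It strictly decreases $U$ unless the initial point is already a rest point. The stable rest points are therefore exactly the local minima of $U$, and they are strict.

If $a_j$ is unstable, start the free motion at nearby points with smaller $U$. This gives
$$V_{jk}=0\quad\text{for some }k\text{ with }U(a_k)<U(a_j). \tag{13}$$
So every point of $K$ is joined to a stable rest point at arbitrarily small cost. Proposition 2 and compactness give the following.

**(F1)** For all $r,\delta>0$, from any point of $K$, SGD comes within $r$ of a stable rest point in $O(\varepsilon^{-2})$ steps with probability at least $e^{-\delta/\varepsilon}$.

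Next let $\mathcal B_r=\bigcup_j\mathcal B(a_j,r)$. Fix $R,\delta>0$ and a compact set $F$ not containing $a_j$. The following holds for small $r$ and then small $\varepsilon$.

**(F2)** From $\mathcal B(a_j,r)$, the probability of coming within $r$ of $F$ with no intermediate visit to $\mathcal B_r$ is at most
$$\exp\Big(-\frac{R\wedge\inf_FV(a_j,\cdot)-\delta}{\varepsilon}\Big).$$

Indeed, such trajectories lie in the compact set $K\setminus\mathcal B_{r/2}\subset\Omega$. Lemma 2 discards those longer than $T/\varepsilon^2$. For small $r$, compactness of $F$ shows that paths from $\mathcal B(a_j,2r)$ to within $2r$ of $F$ cost at least $R\wedge\inf_FV(a_j,\cdot)-\delta/4$. Proposition 3 then bounds the remaining trajectories.

**Step 3: proof of (i).** Let $\Delta$ be the claimed exponent. By (F1) and Proposition 2, each window of $O(\varepsilon^{-2})$ steps reaches the target with probability at least $e^{-(\Delta+3\delta)/\varepsilon}$. This gives the upper bound.

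Let $F$ be the closed target. Its radius is small enough that free motion from a neighborhood of each target ball leads to the center. Hence $\inf_FV(a_j,\cdot)$ is the minimum of $V(a_j,a')$ over stable $a'\ne a$. By (F1), the expected time to hit $\mathcal B(a,r)\cup F$ is at most $e^{2\delta/\varepsilon}$ from any point.

Consider a trajectory from $\mathcal B(a,r)$ that reaches $F$ before returning. Record the next ball of $\mathcal B_r$ that it visits, skip to its last visit to that ball, and repeat. This produces distinct rest points joined by at most $m$ passages of the kind in (F2).

Apply the Markov property successively. Summing over the starting time of each later passage costs a factor at most $e^{2\delta/\varepsilon}$. The triangle inequality then bounds the probability of such a trajectory by $Ce^{-(\Delta\wedge R-3m\delta)/\varepsilon}$. A union bound over the last visit to $\mathcal B(a,r)$ gives the lower bound.

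**Step 4: subsequential rate functions.** Every sequence of laws on a compact metric space has a subsequence satisfying a large deviation principle at the given speed (Dembo & Zeitouni, 1998, Lemma 4.1.23). Let $\tilde W$ be such a rate function for $\pi_\eta$, and put $\tilde W_j=\tilde W(a_j)$. To prove (ii), it suffices to show that $\tilde W=W$.

Stationarity, Proposition 2, Step 1 and lower semicontinuity give $\tilde W(y)\le\tilde W_j+V(a_j,y)$.

Conversely, let $y$ not be a rest point. Decompose the stationary event $\{\theta_t\in\mathcal B(y,r)\}$, with $t=\lceil T/\varepsilon^2\rceil$, according to the last visit to $\mathcal B_r$. Lemma 2 bounds the case of no visit by $e^{-R/\varepsilon}$. A last visit to $\mathcal B(a_j,r)$ contributes at most $t\,\pi_\eta(\mathcal B(a_j,r))$ times the bound (F2). Letting $r\to0$, $\delta\to0$ and $R\to\infty$ gives
$$\tilde W(y)=\min_j\,[\tilde W_j+V(a_j,y)]. \tag{14}$$
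This also holds at rest points, since $V_{jj}=0$. In particular, $\min_j\tilde W_j=0$.

**Step 5: balance across cuts.** Let $I$ be a nonempty proper set of indices. Let $q(I)$ be the stationary probability of being in a ball indexed by $I$ and next visiting $\mathcal B_r$ in a ball indexed by $I^c$. Passages in the two directions alternate, so $q(I)=q(I^c)$.

The bound (F2) estimates $q(I)$ from above. For $j\in I$ and $k\notin I$, Proposition 2 gives, for some $r'\le r$,
$$C\varepsilon^{-2}q(I)\ge\pi_\eta(\mathcal B(a_j,r'))\,e^{-(V_{jk}+\delta)/\varepsilon}.$$
Apply both bounds to $I$ and $I^c$, and take limits as in Step 4. We obtain
$$\min_{j\in I,\,k\notin I}(\tilde W_j+V_{jk})=\min_{j\in I,\,k\notin I}(\tilde W_k+V_{kj}). \tag{15}$$

**Step 6: proof of (ii).** Consider the finite Markov chain with jump rates $e^{-V_{jk}/\varepsilon}$. It has one closed class $\mathcal C$, the class of $a_*$. By the Markov chain tree theorem, its stationary weight at $j$ is proportional to the sum, over trees directed toward $j$, of the products of the rates. These weights have exponents $\bar E_j=E_j-\min_kE_k$. Their flux across each cut is balanced, so $\bar E$ solves (15).

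We show that (15) has only one solution with minimum zero. Let $\mathcal C'$ be the set where a solution is finite. By (15), no edge of finite cost leaves $\mathcal C'$, so $\mathcal C'\supset\mathcal C$. No such edge leaves $\mathcal C$, so by (15) none enters $\mathcal C$ from $\mathcal C'\setminus\mathcal C$. Since every $V(a_j,a_*)$ is finite, $\mathcal C'=\mathcal C$.

Let $I\subset\mathcal C$ be the set where $\tilde W_j-\bar E_j$ takes its least value $c_0$. Suppose $I\ne\mathcal C$. Both sides of (15) are then finite. Passing from $\bar E$ to $\tilde W$ adds exactly $c_0$ to the left side and more than $c_0$ to the right side, a contradiction. The difference is thus constant on $\mathcal C$, and the normalization makes it zero. By (14), $\tilde W=W$.

**Step 7: proof of (iii).** If $W(y)=0$, then $\bar E_j=V(a_j,y)=0$ for some $j$. Suppose $a_j$ is unstable, and take $I=\{k:U(a_k)<U(a_j)\}$. The right side of (15) is zero by (13), while the left side is positive by Lemma 3(a). So $a_j$ is stable, and hence a strict local minimum of $U$. Lemma 3(a) then gives $V(a_j,y)>0$ unless $y=a_j$. ∎

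### A.7 Proof of Proposition 1

On $M$ we have $g_\xi=(-\sigma e^{-\vartheta J}\xi,0)$, so the covariance and the Hessian both equal $\sigma^2N$. The set $K$ is trapping because $x\cdot\nabla_x\ell_\xi=f\cdot(f-\xi)>0$ on its boundary.

Along gradient flow, $dz=\beta\,d(|x|^2/2)$. So the $z$-coordinate of $\Phi$ is $z-\beta|x|^2/2+O(|x|^4)$. Identifying normal vectors with $\mathbb R^2$, we find
$$\Gamma_\xi v=\omega\,g_\xi\cdot Jv,\qquad A=2\omega^2\sigma^2>0,\qquad b=-\beta\sigma^2 .$$

Put $Z=\beta I+\omega J$. Let $p(z)$ lie between $0$ and $\psi'(z)$, so that
$$Q:=-p\beta+\tfrac12p^2(\beta^2+\omega^2)\le0 .$$

On an excursion or relaxation, $\dot z=-\beta|f|^2+\langle\alpha_\xi\xi\rangle\cdot Zf$. The variational formula and $\log\cosh t\le t^2/2$ give
$$y\cdot\langle\alpha_\xi\xi\rangle\le\operatorname{Ent}(\alpha)+|y|^2/2. \tag{16}$$
Taking $y=pZf$ yields $p\dot z\le\operatorname{Ent}(\alpha)+Q|f|^2$.

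On a glide, the trace of (3) is $\sigma^2=\sigma^2\operatorname{tr}\Sigma+\langle g_\xi\cdot Y_\xi\rangle$. Hence $\dot z=-\beta\sigma^2\operatorname{tr}\Sigma-\langle g_\xi\cdot ZY_\xi\rangle$, and Young's inequality gives
$$p\dot z\le\lambda+Q\sigma^2\operatorname{tr}\Sigma .$$
Every path therefore costs at least $\int p\,dz$.

For $p=\psi'$, equality holds on the glide
$$Y_\xi=-\psi'\,\Sigma Z^\top g_\xi,\qquad \Sigma=\frac{\omega^2+\beta^2}{2(\omega^2-\beta^2)}\,I .$$
This pair satisfies (3) and has velocity $\beta\sigma^2\operatorname{tr}\Sigma$, which points toward larger $S$. Moving toward smaller $S$ is free. Rest points can be crossed at arbitrarily small cost, as in Step 1 of A.6.

Use $p=\max(\psi',0)$ or $p=\min(\psi',0)$ in the lower bound, according to the direction of travel. It follows that $V(z,z')$ is the smaller of the total ascents of $\psi$ along the two arcs from $z$ to $z'$. In particular, $V$ is finite on $M$, which completes the verification of Assumption 3. Paths from $a$ never leave $K$, so the same argument gives the formula for $\Delta(h)$.

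Moreover, $V(z,z')-V(z',z)=\psi(z')-\psi(z)$. Thus $\psi(a_j)-\min\psi$ solves (15) and equals $\bar E_j$. Since $V(a_j,z)\ge\psi(z)-\psi(a_j)$, with equality when the sharpness flow takes $z$ to $a_j$, we obtain (a).

For (b), let $p=\pm(\beta^2+\omega^2)^{-1/2}$. Along an excursion or relaxation, $\frac d{dt}\frac{|x|^2}2=-|f|^2+\langle\alpha_\xi\xi\rangle\cdot f$. Applying (16) with $y=(I+pZ)f$ gives
$$p\dot z+\frac d{dt}\frac{|x|^2}2\le\operatorname{Ent}(\alpha).$$
Integrate from $x=0$.

For (c), take $\omega=k\omega_0$, where $\omega_0>0$ is smooth, even and of mean one, and $k$ is a large integer. Then
$$\psi(\pi)-\psi(0)=k^{-2}\int_0^\pi\frac{(\log S)'}{\omega_0^2}\,dz+O(k^{-4}).$$
The integral is positive for $\omega_0=1$. It is negative if $\omega_0$ is sufficiently small on a subinterval of $(0,\pi)$ where $S'<0$, and bounded below where $S'>0$. Apply (a) and Theorem 3.3. ∎

## Appendix B. Assumptions

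**Label noise.** Let $f_j(\theta)$ be the residual of a smooth network on example $j$. Take $\ell_{j,\pm}=\frac12(f_j\mp1)^2$ with uniform weights. Let $M$ be the set where all residuals vanish and the gradients $X_j=\nabla f_j$ are linearly independent. There the covariance and the Hessian both equal the average of $X_jX_j^\top$, so Assumptions 1 and 2 hold.

**Sampled soft labels.** Consider cross-entropy with labels drawn from distributions of full support. Let $M$ be the set where the predictions equal these distributions and the Jacobian of the logit differences has full row rank. Assumption 1 holds, and Assumption 2 is the Fisher information identity.

**The matrix $A$.** For label noise, expand $D\Phi\,X_j=\sum_k\gamma_{jk}f_k+O(|f|^2)$, with tangent vectors $\gamma_{jk}$. The identity $D\Phi\,\nabla L=0$ makes $\gamma$ antisymmetric in $j,k$. Let $\mathsf K_{jk}=X_j\cdot X_k$ be the Gram matrix. Then
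$$\Pi[X_j,X_k]=X_j(X_k\Phi)-X_k(X_j\Phi)=-(\mathsf K\gamma+\gamma\mathsf K)_{jk}.$$
Since $\mathsf K\succ0$, this relation determines $\gamma$. So $A$ is positive definite on the tangent space exactly when the tangential parts of the Lie brackets $[X_j,X_k]$ span that space. Glides against the sharpness flow are possible because the gradients of different examples do not commute.
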